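\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\rk}{\mathrm{rk}}

\title{Beyond Hubs and Trees: A $2^{1/4}$-Approximation\\ for Symmetric Off-Chain Payment Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A payment channel network pays interest on the money it locks and a blockchain fee for every channel reset. Sali and Zohar proved that a hub costs at most twice as much as the optimal network, and that this is tight for symmetric Poisson demands. They left the optimization of general topologies open. In their model of symmetric demands and state-independent routing, we give a deterministic polynomial-time algorithm with approximation ratio $2^{1/4}<1.19$. We also show that the worst-case ratio of the best spanning tree is exactly $2^{1/3}\approx 1.26$, so our guarantee cannot be met without cycles. Finally, we prove that the problem has no polynomial-time approximation scheme unless $\mathrm{P}=\mathrm{NP}$.
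\end{abstract}

\section{Introduction}
Payment networks such as Lightning~\cite{PD} raise the throughput of a cryptocurrency by keeping most transfers off the blockchain. Their channels have a running cost. Money deposited in a channel cannot be used elsewhere, and a channel whose balance has drifted to one side must be reset on the blockchain. It is therefore natural to ask which channels should be opened, and how payments should be routed, to serve given demands cheaply.

Sali and Zohar~\cite{SZ} showed that a hub is a 2-approximation for this problem. For symmetric demands they derived an explicit cost formula, proved that the factor 2 is tight for hubs, and showed that a Gomory--Hu tree is the cheapest spanning tree. Their guarantee for this tree against general networks is again 2.

In this paper we improve the factor 2. All our results concern the symmetric model of~\cite{SZ}: unit payments arrive at known Poisson rates, equal in both directions, and each pair uses a fixed path. The hub theorem of~\cite{SZ} also covers arbitrary transaction sequences, and we make no claim in that generality.

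{\vskip 2mm}\noindent{\bf Our Contributions:}
\begin{itemize}
\item We construct in polynomial time a network whose maintenance cost is at most $2^{1/4}$ times the optimum over all topologies, routing policies and liquidity allocations (Theorem~\ref{thm:main}). At equal total liquidity, its reset rate is within a factor $2^{3/4}<1.69$ of optimal, where the factor for a hub is 8. The degree of the polynomial is very large.
\item We prove that the Gomory--Hu tree, which needs only $n-1$ minimum cut computations for $n$ participants, is a $2^{1/3}$-approximation. No smaller constant holds for spanning trees (Theorem~\ref{thm:tree}).
\item We show that for some $\eta>0$ it is NP-hard to approximate the optimal cost within $1+\eta$, even when only two different positive rates occur (Theorem~\ref{thm:hard}).
\end{itemize}

\subsection{Basics of the Construction}
Suppose the participants sit on a ring, and each trades at rate 1 with its two neighbors. In the ring itself every channel has load 1, while in any tree every channel has load at least 2. The cost of a channel is the cube root of its load, so trees lose a factor close to $2^{1/3}$. The loss almost disappears if we cut the ring into long arcs and attach both ends of each arc to a hub.

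Our algorithm looks for such \emph{clustered hubs} along the forests of a suitable packing of the demand graph. The analysis gives each forest a score, which is high when the optimal network routes the demands of the forest almost directly and has little else. If all scores are low, H\"older's inequality shows that the Gomory--Hu tree is cheap. If some score is high, the optimal network can be turned at small expense into a clustered hub along that forest.

\subsection{Related work}
The factor 2 for hubs appears in several models. Avarikioti, Wang and Wattenhofer~\cite{AWW} proved it for the capital needed to execute a known transaction sequence, and Chatterjee et al.~\cite{CKSSY} recently obtained it for capacity costs in a model with transaction selection. We differ from these papers in working with rates and reset fees, as in~\cite{SZ}.

The lifetime of a single channel was analyzed by Br\^anzei, Segal-Halevi and Zohar~\cite{BSZ}. Guasoni, Huberman and Shikhelman derive costs for symmetric and asymmetric channels~\cite{GHS1}, and give necessary conditions for optimal topologies and bounds on their cost~\cite{GHS2}. We are not aware of an earlier ratio below 2 that holds for all symmetric demands.

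Our problem is the case of uniform buy-at-bulk network design with a complete graph, unit lengths and cube-root costs. General lengths admit an $O(\log n)$-approximation~\cite{AA,FRT}. The hardness result for the general problem~\cite{And} does not cover our case.

We use several known ideas. Our forest packing is Fujishige's lexicographically optimal base~\cite{Fuj}, which for graphs is Thorup's ideal tree packing~\cite{Tho,HQC}. Light Gomory--Hu edges are compared with a partition as in Saran and Vazirani~\cite{SV}, and a concave cost is written as a mixture of truncated linear costs as in Goel and Estrin~\cite{GE}. We cut trees into bounded pieces by shifting~\cite{Bak,BD}. Replacing a channel by two hub channels is the basic step of~\cite{SZ}.

\section{The Model}
We recall the symmetric model of~\cite{SZ}.

\paragraph{Demands} There is a set $V$ of $n$ participants. Each pair $f=\{u,v\}$ exchanges unit payments at a rational Poisson rate $\lambda_f=\lambda_{uv}\ge 0$ in each direction. The set $F$ of pairs with $\lambda_f>0$ is assumed nonempty. For $X\subseteq V$ let $d(X)=\sum_{u\in X,\,v\notin X}\lambda_{uv}$. For a set $J$ of pairs, $\rk(J)$ is the size of a largest forest in $J$. For a vector $y$ we write $y(J)=\sum_{f\in J}y_f$.

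\begin{definition}[Network]
A network is a graph $G=(V,E)$ of channels, together with a simple path $\pi(f)$ between the ends of every $f\in F$. Any two participants may share a channel. The load of a channel $e$ is $w_e=\sum_{f:\,e\in\pi(f)}\lambda_f$.
\end{definition}

\paragraph{The Cost of a Network} As in~\cite{SZ}, a channel with load $w$ and real liquidity $\omega>0$ is reset at rate $8w/\omega^2$. With interest rate $\alpha$ and blockchain fee $\phi$, its maintenance cost is $\alpha\omega+8\phi w/\omega^2$ per second. The minimum over $\omega$ is $3\sqrt[3]{2}\,\alpha^{2/3}\phi^{1/3}w^{1/3}$, and unused channels cost nothing. Dropping the common factor, we define
\[
\cost(G)=\sum_{e\in E}w_e^{1/3},\qquad \OPT=\min_G\cost(G).
\]
If instead the total liquidity $W$ is fixed, the smallest total reset rate of $G$ is~\cite[Corollary 3]{SZ}
\begin{equation}\label{eq:rps}
8\,\cost(G)^3/W^2 .
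\end{equation}

Our proofs pass through more general routings, whose cost is defined by the same sum.

\begin{lemma}\label{lem:normal}
Suppose the demands are routed along walks in a multigraph on $V$ and possibly one extra vertex, and each demand may be split among finitely many walks. Then there is a network of no greater cost. If no demand is split, it can be found in polynomial time.
\end{lemma}
\begin{proof}
The cost is concave in the splitting proportions, so it is minimized when each demand uses a single walk. Identify the extra vertex with any participant, delete loops, merge parallel edges, and shorten the walks to simple paths. The cube root is increasing and subadditive, so no step raises the cost.
\end{proof}

\paragraph{The Gomory--Hu Tree} In a spanning tree, the load of a channel is $d(X)$, where $X$ is one of its two sides. Gomory and Hu~\cite{GH} construct, with $n-1$ minimum cut computations, a spanning tree $T_{GH}$ on $V$ with the following property. For all $u\neq v$, the smallest load on the tree path from $u$ to $v$ equals the minimum of $d(X)$ over the sets $X$ that separate $u$ from $v$.

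\section{A $2^{1/4}$-Approximation for the Cost Optimal Network}

\begin{theorem}\label{thm:main}
There is a deterministic polynomial-time algorithm that, given symmetric demands, returns a network of cost at most $2^{1/4}\,\OPT$.
\end{theorem}

We describe the algorithm and derive the theorem from two bounds, which are proved in Sections~\ref{sec:tree} and~\ref{sec:cluster}.

\subsection{Clustered Hubs}
\begin{definition}[Cluster Cost]
Let $h\notin V$ be an auxiliary hub. The local instance of $S\subseteq V$ has participants $S\cup\{h\}$. It keeps the rates within $S$, and has rate $\sum_{v\in V\setminus S}\lambda_{uv}$ between $u\in S$ and $h$. Its optimal cost is denoted by $c(S)$.

For a forest $M$ on $V$, let $\mathrm{Hub}_k(M)$ be the minimum of $\sum_{S\in\mathcal Q}c(S)$ over all partitions $\mathcal Q$ of $V$ whose parts have size at most $k$ and induce connected subgraphs of $M$.
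\end{definition}

\begin{lemma}\label{lem:dp}
For fixed $k$ and $\epsilon>0$, a network of cost at most $(1+\epsilon)\mathrm{Hub}_k(M)$ can be found in polynomial time.
\end{lemma}
\begin{proof}
There are $O(n^k)$ sets $S$ of size at most $k$. The local instance of each has a bounded number of routings, which we enumerate. Root every component of $M$. The value of the best partition of the subtree of $v$ satisfies
\[
\mathrm{val}(v)=\min_S\Big(c(S)+\sum_{u\notin S,\ \mathrm{parent}(u)\in S}\mathrm{val}(u)\Big),
\]
where $S$ ranges over the connected sets of size at most $k$ with top vertex $v$. We evaluate this from the leaves up. Rounding every cube root up with relative error at most $\epsilon$ loses a factor of at most $1+\epsilon$.

Now glue the local networks of the chosen parts at $h$. A demand between $u$ and $v$ in different parts follows the local path from $u$ to $h$ and then the local path from $h$ to $v$. This produces exactly the local loads. Lemma~\ref{lem:normal} removes $h$.
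\end{proof}

\subsection{Choosing the Forests}
\begin{lemma}[From \cite{Fuj,GLS}]\label{lem:pack}
One can compute in polynomial time a probability distribution on polynomially many forests $M\subseteq F$ with the following properties. Every marginal $y_f=\Pr[f\in M]$, $f\in F$, is positive. Moreover, with $\sigma_f=\lambda_f/y_f$ and $F_t=\{f\in F:\sigma_f>t\}$,
\begin{equation}\label{eq:tight}
y(F_t)=\rk(F_t)\qquad\text{for all }t>0 .
\end{equation}
\end{lemma}

Here $y$ minimizes $\sum_f y_f^2/\lambda_f$ over the convex hull of the maximal forests of $F$. Fujishige~\cite{Fuj} proved that $y(J)=\rk(J)$ for every level set $J=\{f:y_f/\lambda_f\le a\}$, and that $y$ is found by polynomially many submodular minimizations. The level set for $a=0$ has rank zero and is thus empty. Submodular minimization, and the decomposition of $y$ into forests, take polynomial time~\cite{GLS}.

\paragraph{The Algorithm} Let $D=10^7$, $k=D^D$ and $\epsilon=10^{-4}$. Compute $T_{GH}$, and apply Lemma~\ref{lem:dp} to every forest of Lemma~\ref{lem:pack}. Return the cheapest of these networks, comparing costs with relative error at most $10^{-5}$.

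\subsection{The Approximation Ratio}
Until the end of Section~\ref{sec:cluster}, fix an optimal network $G=(V,E)$ with paths $\pi$ and positive loads $w_e$. Give each channel a \emph{price} and a \emph{length},
\[
x_e=w_e^{1/3},\qquad \ell_e=w_e^{-2/3}.
\]
Thus $x(E)=\OPT$, and $\ell_e/3$ is the marginal cost of load on $e$. The length of a walk $P$ is denoted by $\ell(P)$. The \emph{score} of a forest $M\subseteq F$ is
\[
\Phi(M)=\sum_{f\in M}\ell(\pi(f))^{-1/2}.
\]

\begin{lemma}\label{lem:treebound}
For the distribution of Lemma~\ref{lem:pack},
$\cost(T_{GH})\le 2^{1/3}\,\OPT^{1/3}\,\mathrm E[\Phi(M)]^{2/3}$.
\end{lemma}

\begin{lemma}\label{lem:hubbound}
Let $C=\frac23(2+\sqrt2)$. For every forest $M\subseteq F$, every integer $D\ge2$, and $k=D^D$,
\[
\mathrm{Hub}_k(M)\le(1+3D^{-2/3})\,\OPT+C\,\big(\OPT-\Phi(M)\big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The running time is polynomial because $k$ is a constant. If $\mathrm E[\Phi(M)]\le 0.91697\,\OPT$, then by Lemma~\ref{lem:treebound}
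\[
\big(\cost(T_{GH})/\OPT\big)^3\le 2\cdot0.91697^2<1.68167<1.18918^3 .
\]
Otherwise some forest of the distribution has $\Phi(M)>0.91697\,\OPT$. We have $C<2.2762$ and $3D^{-2/3}<0.000065$. By Lemmas~\ref{lem:dp} and~\ref{lem:hubbound}, the network computed for this forest has ratio at most
\[
1.0001\cdot(1.000065+2.2762\cdot0.08303)<1.18918 .
\]
In both cases the output has ratio at most $1.00001\cdot1.18918<1.1892<2^{1/4}$.
\end{proof}

The hub theorem of~\cite{SZ} doubles both the liquidity and the resets. By~\eqref{eq:rps}, our result can be put in the same form.

\begin{corollary}
Suppose that some network serves symmetric demands with total liquidity $W$ and total reset rate $R$. Then the network of Theorem~\ref{thm:main} serves them with liquidity $2^{1/4}W$ and reset rate at most $2^{1/4}R$. With liquidity $W$, it achieves reset rate at most $2^{3/4}R$.
\end{corollary}

\section{The Cost of Spanning Trees}\label{sec:tree}

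\subsection{Bounding the Gomory--Hu Tree}
\begin{proof}[Proof of Lemma~\ref{lem:treebound}]
Let $c_1\le\dots\le c_{n-1}$ be the loads of $T_{GH}$. Fix $t>0$, and let $X_1,\dots,X_q$ be the components of $(V,F_t)$, with $d(X_1)\le\dots\le d(X_q)$.

We claim that $c_j\le d(X_j)$ for $j<q$. Choose a vertex in each of $X_1,\dots,X_{j+1}$. Any two of them are separated by one of $X_1,\dots,X_j$, so the tree path between them contains a channel of load at most $d(X_j)$. Deleting all such channels therefore leaves at least $j+1$ components. Hence there are at least $j$ such channels, as claimed.

No demand between different components belongs to $F_t$, and $n-q=y(F_t)$ by~\eqref{eq:tight}. Applying the claim to the first $q-1$ loads gives
\[
\sum_{j=1}^{n-1}\min\Big(\frac{c_j}2,t\Big)\le\frac12\sum_{j<q}d(X_j)+t(n-q)
\le\sum_{f\in F\setminus F_t}\lambda_f+t\,y(F_t)=\sum_{f\in F}y_f\min(\sigma_f,t).
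\]
For all $a\ge0$ we have $a^{1/3}=\frac29\int_0^\infty\min(a,t)\,t^{-5/3}\,dt$. Integrating, and then using H\"older's inequality, we get
\[
2^{-1/3}\cost(T_{GH})\le\sum_f y_f\sigma_f^{1/3}=\sum_f\lambda_f^{1/3}y_f^{2/3}
\le\Big(\sum_f\lambda_f\,\ell(\pi(f))\Big)^{1/3}\Big(\sum_f y_f\,\ell(\pi(f))^{-1/2}\Big)^{2/3}.
\]
The first sum on the right is $\sum_e w_e\ell_e=\OPT$, and the second is $\mathrm E[\Phi(M)]$.
\end{proof}

\subsection{Tightness of the Tree $2^{1/3}$-Approximation}
We need a standard exchange argument. A version for two spanning trees, due to Adolphson and Hu, is used in~\cite{SZ}.

\begin{lemma}\label{lem:match}
For every forest $M\subseteq F$ there is an injection $\psi:M\to E$ such that $\psi(M)$ is a forest and $\psi(f)\in\pi(f)$ for all $f\in M$. In particular $\ell(\pi(f))^{-1/2}\le x_{\psi(f)}$, and $\Phi(M)\le\OPT$.
\end{lemma}
\begin{proof}
Starting from $M$, replace its edges one at a time. When $f$ is deleted from the current forest, its ends lie in different components. So some channel of $\pi(f)$ joins two different components, and we add it as $\psi(f)$. It creates no cycle and differs from the channels added earlier. The inequalities follow from $\ell(\pi(f))\ge\ell_{\psi(f)}=x_{\psi(f)}^{-2}$.
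\end{proof}

\begin{theorem}\label{thm:tree}
For all symmetric demands, $\cost(T_{GH})\le2^{1/3}\,\OPT$. For every $n\ge3$ there are symmetric demands for which every spanning tree costs at least $2^{1/3}(1-1/n)\,\OPT$.
\end{theorem}
\begin{proof}
The upper bound follows from Lemmas~\ref{lem:treebound} and~\ref{lem:match}. For the lower bound, put rate 1 on the edges of a cycle through $V$. Direct channels give $\OPT\le n$. Every nonempty proper $X\subset V$ has $d(X)\ge2$, so a spanning tree costs at least $2^{1/3}(n-1)$.
\end{proof}

\section{The Cost of Clustered Hubs}\label{sec:cluster}
To prove Lemma~\ref{lem:hubbound} we will replace each channel between two clusters by two channels to the hub. This doubles its cost. We first show how to recover part of the loss when hub channels lie close to each other.

\subsection{Closing Hub Channels}
Let $N$ be a loopless multigraph on $V\cup\{h\}$ with positive loads $w_e$, prices $x_e=w_e^{1/3}$ and lengths $\ell_e=w_e^{-2/3}$. An edge $p$ at $h$ is a \emph{spoke}, and $u_p$ denotes its other end. Let $r_p$ be the length of a shortest cycle through $p$, where two parallel spokes count as a cycle.

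\begin{lemma}\label{lem:spokes}
Let $A$ be a set of spokes, each lying on a cycle. There are a subset $A'\subseteq A$ and, for each $p\in A'$, a walk $P_p$ from $u_p$ to $h$ in $N-A'$, such that
\begin{equation}\label{eq:spokes}
\sum_{p\in A\setminus A'}x_p+\frac13\sum_{p\in A'}w_p\,\ell(P_p)\ \le\ C\sum_{p\in A}\big(x_p-r_p^{-1/2}\big).
\end{equation}
\end{lemma}
\begin{proof}
\emph{Nearest spokes.} For distinct spokes $p,q$ define the symmetric quantity
\[
r(p,q)=\ell_p+\mathrm{dist}_{N-h}(u_p,u_q)+\ell_q ,
\]
so that $r_p=\min_{q\ne p}r(p,q)$. Number the spokes. For $p\in A$ let $\nu(p)$ be the minimizer $q$ with the smallest number, and draw an arc from $p$ to $\nu(p)$.

Every directed cycle of these arcs has length two. Indeed, $r_{\nu(p)}\le r_p$, so $r_p$ is constant on the cycle. The predecessor of each $p$ is then also a minimizer for $p$, so its number is at least that of the successor of $p$. Summing over the cycle forces equality everywhere. Thus following the arcs from any spoke leads either to a spoke outside $A$ or to a 2-cycle.

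\emph{Charges.} We choose $A'$ at random. Call its members \emph{closed} and all other spokes \emph{open}. For an open spoke let $P_p$ be the edge $p$ itself. For a closed spoke let $P_p$ be a shortest path in $N-h$ from $u_p$ to $u_{\nu(p)}$, followed by $P_{\nu(p)}$. Every 2-cycle will contain an open spoke, so these walks are well defined and avoid $A'$.

Put $\delta_p=\ell(P_p)/\ell_p$, and for $p\in A$ put $s_p=r_p/\ell_p>1$. An open spoke has $\delta_p=1$, and a closed spoke has
\begin{equation}\label{eq:delta}
\delta_p\le(s_p-1)\max(1,\delta_{\nu(p)}).
\end{equation}
The \emph{charge} of $p\in A$ is its term on the left of~\eqref{eq:spokes}. This is $x_p$ if $p$ is open and $x_p\delta_p/3$ if it is closed. Its \emph{budget} is its term on the right, which is $Cx_p(1-s_p^{-1/2})$. It suffices to show that the expected total charge is at most the total budget.

\emph{The closing rule.} Every spoke gets a label $b_p$, uniformly distributed on $\{1,3\}$, such that $\delta_p\le b_p$ always holds. The labels need not be independent. Spokes outside $A$ are open and get uniform labels. The 2-cycles are treated below. Every other $p$ is treated after $q=\nu(p)$, as follows.
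\begin{enumerate}
\item[(a)] If $s_p\le2$, set $b_p=b_q$ and close $p$.
\item[(b)] If $s_p>2$, set $b_p=4-b_q$. Close $p$ if and only if $b_q=1$ and $s_p\le4$.
\end{enumerate}
In both cases $b_p$ is uniform, and $\delta_p\le b_p$ by~\eqref{eq:delta}. Also by~\eqref{eq:delta}, the expected charge of $p$ is at most $x_p\chi(s_p)$, where
\[
\chi(s)=\begin{cases}\frac23(s-1)&1\le s\le2,\\ \frac12+\frac16(s-1)&2\le s\le4,\\ 1&s\ge4.\end{cases}
\]
The function $C(1-s^{-1/2})$ is concave and increasing. Its values at $s=1,2,4$ are $0$, $2/3$ and $C/2>1$. It is therefore at least $\chi(s)$ for all $s\ge1$, and $p$ stays within its budget.

\emph{The 2-cycles.} Let $\{p,q\}$ be a 2-cycle with $s_q\le s_p$, and let $r=r_p=r_q$. If $s_q>2$, choose $b_p$ uniformly, set $b_q=4-b_p$, and apply (b) to both spokes. The one with label 1 stays open, and the analysis above applies to both.

If $s_q\le2$, keep $p$ open and close $q$. Then $\delta_p=1$ and $\delta_q=s_q-1\le1$, so both may be given uniform labels. Write $\xi=\sqrt{s_p}$ and $\zeta=\sqrt{s_q}\in[1,\sqrt2]$, so that $x_p=\xi/\sqrt r$ and $x_q=\zeta/\sqrt r$. From $\ell_p+\ell_q\le r$ we get $\xi^{-2}+\zeta^{-2}\le1$. Hence $\xi\zeta\ge2$ and $\xi+\zeta\ge2\sqrt2$. The joint charge of $p$ and $q$, multiplied by $\sqrt r$, is
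\[
\xi+\frac{\zeta(\zeta^2-1)}3=\xi+\zeta+\frac{\zeta^3-4\zeta}3\le\xi+\zeta-\frac{2\sqrt2}3\le C(\xi+\zeta-2).
\]
For the first inequality, $(\zeta^3-4\zeta)/3$ is convex on $[1,\sqrt2]$ with end values $-1$ and $-2\sqrt2/3$. The second is an equality at $\xi+\zeta=2\sqrt2$, and holds for larger sums since $C>1$. The last expression is the joint budget multiplied by $\sqrt r$.
\end{proof}

\subsection{From the Optimal Network to a Clustered Hub}
\begin{proof}[Proof of Lemma~\ref{lem:hubbound}]
\emph{The partition.} At each vertex $v$, order the incident channels of $G$ by non-increasing price. Call all but the first $D$ of them \emph{minor at $v$}. Let $Y_v$ be the total price of the channels at $v$. A channel that is minor at $v$ has $x_e\le Y_v/D$, so
\begin{equation}\label{eq:minor}
\sum_{v}\Big(\sum_{e\text{ minor at }v}x_e^3\Big)^{1/3}\le\sum_v\big((Y_v/D)^2\,Y_v\big)^{1/3}=2D^{-2/3}\,\OPT .
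\end{equation}

Take $\psi$ from Lemma~\ref{lem:match} and let $T=\psi(M)$. Let $T_1$ consist of the channels of $T$ that are minor at one or both ends. The forest $T\setminus T_1$ has maximum degree at most $D$. Root its components, and classify its edges by the depth of their lower end modulo $D$. Let $T_2$ be the cheapest of these $D$ classes, so that $x(T_2)\le\OPT/D$. Put $T_3=T\setminus(T_1\cup T_2)$. Each component of $(V,T_3)$ has height less than $D$, and so has at most $1+D+\dots+D^{D-1}\le k$ vertices.

Split the vertex set $U$ of each such component into the components of the induced forest $M[U]$. This gives a partition $\mathcal Q$ of $V$ of the kind allowed in the definition of $\mathrm{Hub}_k(M)$.

\emph{Passing through the hub.} Call a channel of $G$ \emph{crossing} if its ends lie in different parts of $\mathcal Q$. Replace every crossing channel $uv$ by two new spokes $uh$ and $hv$, and send its traffic over them. Both spokes inherit its load, price and length. Let $N$ be the resulting multigraph. A spoke at $v$ is called minor if it comes from a channel that is minor at $v$.

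Let $e=\psi(f)$ be a crossing channel in $T_3$. We claim that $\pi(f)$ contains another crossing channel. If not, the ends of $f$ lie in the two different parts that contain the ends of $e$. Since $e\in T_3$, these parts lie in a single component $U$ of $T_3$. Then $f$ is an edge of $M[U]$ between two different components of $M[U]$, which is impossible.

So we may choose a crossing channel $e'\neq e$ on $\pi(f)$ with no crossing channel between $e$ and $e'$. The subpath between them, which may be a single vertex, survives in $N$. One spoke of $e$ and one spoke of $e'$ complete it to a cycle of length at most $\ell(\pi(f))$. Let $p_e$ be this spoke of $e$, and let
\[
A=\{p_e: e\in T_3\text{ is crossing}\}.
\]
No spoke of $A$ is minor. Since $r_{p_e}\le\ell(\pi(f))$, and every term of the second sum below is nonnegative by Lemma~\ref{lem:match},
\begin{equation}\label{eq:budget}
\sum_{p\in A}\big(x_p-r_p^{-1/2}\big)\le\sum_{f\in M}\big(x_{\psi(f)}-\ell(\pi(f))^{-1/2}\big)=x(T)-\Phi(M).
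\end{equation}

\emph{Closing and merging spokes.} Apply Lemma~\ref{lem:spokes}. Delete each $p\in A'$ and send its traffic along $P_p$. This adds a load $z_e\ge0$ to each remaining edge, with $\sum_e z_e\ell_e=\sum_{p\in A'}w_p\,\ell(P_p)$. Then, for each $v$, merge the minor spokes at $v$ into one edge. Call the result $N'$.

Each edge of $N'$ comes from a set $B$ of edges of $N$, which is a singleton unless spokes were merged. By concavity its cost is
\[
\big(w(B)+z(B)\big)^{1/3}\le w(B)^{1/3}+\tfrac13z(B)\,w(B)^{-2/3}\le w(B)^{1/3}+\tfrac13\sum_{e\in B}z_e\ell_e .
\]
We sum the right side over $N'$ and bound it in three pieces.
\begin{itemize}
\item The terms $w(B)^{1/3}$ of the minor spokes total at most $2D^{-2/3}\OPT$, by~\eqref{eq:minor}.
\item The prices of $A\setminus A'$, together with all the terms $\frac13z_e\ell_e$, total at most $C(x(T)-\Phi(M))$, by~\eqref{eq:spokes} and~\eqref{eq:budget}.
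\item It remains to pay for the edges of $N$ that are neither minor spokes nor in $A$. A channel of $T_1\cup T_3$ gives rise to at most one such edge, and any other channel to at most two. Their prices total at most $\OPT+x(T_2)+x(E\setminus T)$.
\end{itemize}
Since $x(T_2)\le D^{-2/3}\OPT$ and $C>1$, we conclude that
\[
\cost(N')\le(1+3D^{-2/3})\,\OPT+C\,\big(\OPT-\Phi(M)\big).
\]

\emph{Splitting into local networks.} Shorten all walks in $N'$ to simple paths. Every edge of $N'$ lies within $S\cup\{h\}$ for exactly one $S\in\mathcal Q$. A simple path between two vertices of $S$ stays within $S\cup\{h\}$, and a path from $u\in S$ to another part stays in $S$ until it reaches $h$. Hence the edges within $S\cup\{h\}$ carry a routing of the local instance of $S$, in which the demands to $h$ may be split. By Lemma~\ref{lem:normal} they cost at least $c(S)$. Thus $\mathrm{Hub}_k(M)\le\sum_{S\in\mathcal Q}c(S)\le\cost(N')$.
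\end{proof}

\section{Hardness of Global Optimization}

\begin{theorem}\label{thm:hard}
There is a constant $\eta>0$ such that it is NP-hard to find a network of cost at most $(1+\eta)\OPT$. This holds even for symmetric demands whose positive rates take only two fixed values.
\end{theorem}

We use the following known fact~\cite{BK,CC}. For some constant $\beta>0$, it is NP-hard to estimate the independence number of a cubic graph with $m$ edges within an additive error of $\beta m$.

Let $\Gamma$ be a cubic graph with $m$ edges and independence number $a$, and let $K\ge600$ be an even constant. Obtain $H$ by subdividing each edge of $\Gamma$ into a path of $3K^2$ edges. The middle vertex of each path is a \emph{client}. The participants are the vertices of $H$ and one new vertex $o$. Each edge of $H$ is a \emph{heavy} demand of rate $K^3$, and each client has a \emph{light} demand of rate 1 with $o$.

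\begin{lemma}\label{lem:gadget}
Let $L=K|E(H)|=3K^3m$ and $\gamma=\frac32-3^{1/3}>0$. For these demands,
\[
L+(1-2K^{-3})(m-\gamma a)\le\OPT\le L+m-\gamma a .
\]
\end{lemma}
\begin{proof}
\emph{Upper bound.} Serve the heavy demands directly, at cost $L$. For each vertex $v$ of a maximum independent set, send the three clients around $v$ along $H$ to $v$, and then over a channel $vo$. A light demand adds at most $1/(3K^2)$ to the cost of an edge of $H$, so these three clients cost at most $\frac32+3^{1/3}=3-\gamma$. Every other client gets its own channel to $o$, at cost 1.

\emph{Lower bound.} Consider any network. Let $n_e$ and $j_e$ count the heavy and the light demands on channel $e$. The light paths, directed towards $o$, form an integral flow. We may cancel opposite units and decompose this flow into paths again without raising any load. So assume that no channel is used by light paths in both directions.

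Call a channel \emph{regular} if it is an edge of $H$ and carries its own heavy demand and no other. Call it \emph{light} if $n_e=0$, and \emph{irregular} in all other cases. Let $I_1$ and $I_2$ count the irregular channels with $n_e=1$ and with $n_e\ge2$, and put $I=I_1+I_2$. Write the cost as $Z_1+Z_2$, where
\[
Z_1=\sum_eKn_e^{1/3},\qquad Z_2=\sum_e\Big((n_eK^3+j_e)^{1/3}-Kn_e^{1/3}\Big).
\]

\emph{The heavy demands.} Let $J$ be the set of edges of $H$ that are not regular channels. The paths of the demands in $J$ use only irregular channels. Since $H$ has maximum degree 3, a channel is first or last on at most six heavy paths. If the first and last channels of the path of $f\in J$ both have $n_e=1$, they are distinct, as otherwise $f$ would be regular. Hence
\begin{equation}\label{eq:J1}
|J|\le\tfrac12I_1+6I_2 .
\end{equation}
Deleting one edge from each subdivided path that lies entirely in $J$ turns $J$ into a forest. Also, the irregular channels connect the ends of every demand in $J$. Therefore $|J|-|J|/(3K^2)\le\rk(J)\le I$. As $|J|\le6I$, we get
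\begin{equation}\label{eq:J2}
|J|\le I+2I/K^2 .
\end{equation}
Averaging \eqref{eq:J1} and \eqref{eq:J2} with weights $\frac1{25}$ and $\frac{24}{25}$ gives $|J|\le0.98I_1+1.2I_2+2I/K^2$. Consequently
\begin{equation}\label{eq:Z1}
Z_1\ge K\big(|E(H)|-|J|+I_1+2^{1/3}I_2\big)\ge L+0.01KI\ge L+6I .
\end{equation}

\emph{The light demands.} View each edge of $H$ as a segment of length $1/(3K^2)$, so that each subdivided path has length 1. Distinct clients are at distance at least 1. The only clients that can be at distance less than 1 from a given point of $H$ are the three around a nearest vertex of $\Gamma$.

Follow the path of client $i$ for as long as it uses regular channels, but stop if the length reaches 1. Let $t_i\le1$ be the length of this prefix. The midpoint of every channel on the prefix is at distance less than 1 from $i$, so a regular channel lies on at most three prefixes. For $j\le3$,
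\[
(K^3+j)^{1/3}-K\ge\frac j3(K^3+3)^{-2/3}\ge(1-2K^{-3})\frac j{3K^2}.
\]
It follows that
\begin{equation}\label{eq:Z2}
Z_2\ge(1-2K^{-3})\Big(\sum_it_i+\sum_{e\text{ light}}j_e^{1/3}\Big).
\end{equation}

A client with $t_i=1$ contributes 1 to the bracket in~\eqref{eq:Z2}. If $t_i<1$, its path continues with a channel that is not regular, because $o$ is not in $H$. This channel is irregular for at most $6I$ clients, three for each end of an irregular channel.

Group the remaining clients by the light channel that follows their prefix. The members of a group enter that channel at the same end. So a group has at most three members, and any two of them satisfy $t_i+t_{i'}\ge1$. Together with its channel, a group of size 1, 2 or 3 thus contributes at least
\[
1,\qquad 1+2^{1/3}>2,\qquad\text{or}\qquad\tfrac32+3^{1/3}=3-\gamma,
\]
respectively. A group of size 3 consists of the clients around one vertex of $\Gamma$. The groups are disjoint, so these vertices are distinct and independent, and there are at most $a$ of them. The bracket is therefore at least $m-6I-\gamma a$. Adding \eqref{eq:Z1} and \eqref{eq:Z2} proves the lower bound.
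\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Fix an even $K\ge600$ with $2K^{-3}\le\gamma\beta/2$, and then $\eta>0$ with $\eta(3K^3+1)\le\gamma\beta/2$. By Lemma~\ref{lem:gadget}, the cost $Z$ of a $(1+\eta)$-approximate network differs from $L+m-\gamma a$ by at most $\gamma\beta m/2$. So $(L+m-Z)/\gamma$ is within $\beta m/2$ of $a$. Evaluating it to accuracy $\beta m/2$ estimates $a$ within $\beta m$.
\end{proof}

\section{Discussion and Future Work}
For symmetric demands, the worst-case ratio is 2 for hubs~\cite{SZ} and $2^{1/3}$ for spanning trees. If $\mathrm P\neq\mathrm{NP}$, the best ratio attainable in polynomial time lies between $1+\eta$ and $2^{1/4}$. We do not claim that either end is tight, and our $\eta$ is very small. The cluster size used in our analysis is far too large for practice, and it would be useful to know what small clusters can guarantee.

Our proofs use the fact that the cost of a channel depends only on the sum of the rates routed over it. This fails for asymmetric demands, where opposite net flows cancel, and for routing that depends on current balances. We do not know whether our bounds extend to those settings.

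\end{document}
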